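# The Price of Dropping Local Smoothness in Large-Scale Quantized Distributed Optimization under the Polyak–Łojasiewicz Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers $n$ agents that minimize the average of nonconvex local costs on $\mathbb R^m$ by exchanging bits. The average is $L$-smooth, satisfies the Polyak–Łojasiewicz condition with condition number $\kappa$, and has initial gap at most $\Delta$. The local costs are only $HL$-smooth, where $H=\infty$ is allowed. Suppose that $n$, $\kappa$ and $\Delta/\varepsilon$ exceed an absolute constant $C$, and that $m\ge C\kappa\log(\Delta/\varepsilon)\log(nm)$. For $H=\infty$, we show that accuracy $\varepsilon$ costs $\Theta(nm\kappa\log n\log(\Delta/\varepsilon))$ bits on every connected graph. On the complete graph, for every $H\ge\sqrt n$, the same holds with $\log n$ replaced by $\log(2+\min\{H,n\}/\sqrt n)$. The lower bounds cover all randomized protocols with unlimited local computation. In this regime, and on the complete graph, a bounded number of quantization levels preserves the order of the iteration count of gradient descent as $n\to\infty$ if and only if $H=O(\sqrt n)$.

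## 1 Introduction

In distributed optimization, agents minimize the average of their local costs over channels of finite capacity. For strongly convex costs, it has been known since Tsitsiklis and Luo (1987) that linear convergence survives quantization. Xu et al. (2022) studied nonconvex local costs whose average satisfies the Polyak–Łojasiewicz (P–Ł) condition. They combined a predictive encoder with gradient tracking and with proportional integral feedback. Their low data rate theorems give linear convergence with one bit per coordinate.

Their assumptions are asymmetric: the P–Ł condition is imposed on the global cost, but smoothness is imposed on each local cost. Their rates therefore depend on the local smoothness constant, which can exceed the global one by an arbitrary factor $H$. In their first numerical example, several local terms cancel in the average, so scaling these terms increases $H$ without changing the problem. This paper asks whether local smoothness can be dropped, and whether one bit then still gives the speed allowed by the global cost.

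Existing lower bounds do not answer this. Those of Tsitsiklis and Luo (1987) and Alistarh and Korhonen (2020) allow unlimited local computation, but amount to the cost of writing down a solution at each agent. The latter paper leaves the dependence on $\kappa$ open. Yue et al. (2023) and Bai et al. (2024) count gradient evaluations or rounds of first-order methods under the P–Ł condition. Tyurin (2026) treats bandwidth for zero-respecting methods with data-independent sparsification. The closest precedents for our factor $\log n$ are bounds for testing the exact value of a sum (Apon et al., 2013; Viola, 2013; Du et al., 2019). Optimization needs only approximate sums, at points chosen by the protocol, so these bounds do not apply directly.

**Table 1.** Lower bounds with unlimited local computation, for small $\varepsilon$.

| Reference | Problem | Protocols | Bits |
|---|---|---|---|
| Tsitsiklis and Luo (1987) | convex, two agents | deterministic | $\Omega(m\log\frac1\varepsilon)$ |
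| Alistarh and Korhonen (2020) | quadratic | randomized | $\Omega(nm\log\frac1\varepsilon)$ |
| Apon et al. (2013) | one sum modulo a large prime | one round, deterministic | $\Omega(n\log n)$ |
| This paper, under (2) | P–Ł, $H\ge n$ | randomized | $\Omega(nm\kappa\log n\log\frac\Delta\varepsilon)$, tight |

The contributions are the following.

(i) Local smoothness is not needed. On any connected graph, a modular encoder gives the rate of gradient descent with $O(\log n)$ bits per agent, coordinate and iteration (Theorem 1).

(ii) The main result is a matching lower bound for large $n$, $\kappa$ and $\Delta/\varepsilon$, in high dimension (Theorem 2). On the complete graph it is tight for every $H\ge\sqrt n$.

(iii) In the same regime, with $H\ge n$, every one-bit algorithm is slower than gradient descent by a factor of order at least $\log n$. Avoiding this loss requires $n^{\Omega(1)}$ quantization levels (Corollary 1).

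Section 2 formulates the problem. Sections 3 and 4 give the encoders and the algorithm, Section 5 gives the lower bound, and Section 6 concludes. Proofs are in the appendices.

**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, and $\log$ has base 2. The letters $c,C$ denote positive absolute constants that may change between occurrences. TV is total variation distance, and $(x)_+=\max\{x,0\}$.

## 2 Problem Formulation

The $n\ge2$ agents are the vertices of an undirected graph $\mathcal G$. Agent $i$ knows a differentiable function $f_i:\mathbb R^m\to\mathbb R$. The goal is to minimize $f=\frac1n\sum_if_i$.

**Assumption 1.** $\mathcal G$ is connected.

**Assumption 2.** $f$ is $L$-smooth, that is, $\nabla f$ is $L$-Lipschitz.

**Assumption 3.** $f$ attains its minimum $f^\star$, $f(0)-f^\star\le\Delta$, and $\frac12\|\nabla f(x)\|^2\ge\nu(f(x)-f^\star)$ for all $x$. We write $\kappa=L/\nu\ge1$.

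**Assumption 4.** Each $f_i$ is $HL$-smooth and $\|\nabla f_i(0)\|\le H\sqrt{2L\Delta}$, where $H\in[1,\infty]$. For $H=\infty$ this assumption is void.

The graph and all parameters are known to the agents. A *protocol* is a sequence of one-bit broadcasts to neighbors. The earlier bits and shared random coins determine the next speaker. Its bit is an arbitrary function of its entire cost function, the bits it has heard and the coins. The *cost* is the worst-case total number of bits.

A protocol is *$\varepsilon$-accurate* if, on every admissible instance, agent 1 outputs $x$ with $f(x)-f^\star\le\varepsilon$ with probability at least $2/3$.

A *$\mathcal K$-level algorithm* runs in synchronous rounds. In each round every agent broadcasts two vectors in $\{-\mathcal K,\dots,\mathcal K\}^m$. This covers both algorithms of Xu et al. (2022), who call the case $\mathcal K=1$ the one-bit data rate.

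The results are expressed through

$$\Lambda=\log\Big(2+\frac{\min\{H,n\}}{\sqrt n}\Big).$$

## 3 Encoder–Decoder Schemes for the Average Gradient

Let $\mu^2=1-\frac1{10\kappa}$ and $s(k)=\sqrt{\nu\Delta/5}\,\mu^k$. Suppose the agents share points $x(k)$ with $x(0)=0$ and $\|x(k+1)-x(k)\|\le s(k)/L$. They need a common estimate $\hat g(k)$ with

$$\|\hat g(k)-\nabla f(x(k))\|\le s(k).\tag{1}$$

In both schemes, agent $i$ rounds $\nabla f_i(x(k))/\delta(k)$ to $z_i(k)\in\mathbb Z^m$, and $\hat g(k)=\frac{\delta(k)}n\sum_iz_i(k)$.

**Modular scheme.** Take $\delta(k)=s(k)/\sqrt m$ and round to the nearest integers. Agent $i$ forms $\langle c_k,z_i(k)\rangle\bmod p_k$, where the prime $p_k$ and the vector $c_k$ are fixed in Appendix B. The residues are added along a spanning tree, and the total is sent back to all agents. They decode $\sum_iz_i(k)$ from this total and $\hat g(k-1)$.

**Predictive scheme** (complete graph, $H<\infty$). Take $\delta(k)=s(k)\sqrt{n/m}$. Round each coordinate up or down at random, independently and without bias. Agent $i$ broadcasts the index of $z_i(k)$ among the lattice points compatible with $z_i(k-1)$.

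**Remark 1.** Neither idea is new. Decoding a sum from residues goes back to Körner and Marton (1979), and Bonawitz et al. (2019) use it to aggregate model updates. The second scheme combines predictive coding, as in Xu et al. (2022), with random rounding, as in Alistarh et al. (2017).

## 4 Distributed Gradient Algorithm with Finite Data Rates

**Algorithm 1.** Start from $x(0)=0$. At iteration $k$, obtain $\hat g(k)$ and set

$$x(k+1)=\begin{cases}x(k)-\dfrac{s(k)}L\dfrac{\hat g(k)}{\|\hat g(k)\|},&\|\hat g(k)\|\ge2s(k),\\ x(k),&\text{otherwise.}\end{cases}$$

**Theorem 1** (achievable data rate). *Let Assumptions 1–4 hold, let $\Delta/\varepsilon\ge2$, and put $k_\varepsilon=\lceil10\kappa\ln(\Delta/\varepsilon)\rceil$.*

*(a) With the modular scheme, $f(x(k))-f^\star\le\Delta\mu^{2k}$ for all $k$, even if $H=\infty$. The first $k_\varepsilon$ iterations reach accuracy $\varepsilon$ and use $O(nm\kappa\log n\log(\Delta/\varepsilon))$ bits.*

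*(b) If $\mathcal G$ is complete and $m\ge2\ln(3k_\varepsilon)$, one of the two schemes gives an $\varepsilon$-accurate protocol of cost $O(nm\kappa\Lambda\log(\Delta/\varepsilon))$.*

**Proof.** See Appendix B.

## 5 Lower Bound for Arbitrary Protocols

We first show that a small average of large vectors is expensive to locate. We then chain many such averages and encode the chain in cost functions. It suffices to treat the complete graph.

In the preliminary results, $n$ is even and larger than an absolute constant. We fix $\theta=2^{-60}$ and an integer $S\ge1$ with

$$h:=\sqrt n\,\theta^{-S}\le n^{2/3}.$$

Let $\Gamma_q\subset\mathbb R^q$ be the cubic grid centered at the origin with spacing $\sqrt{n/q}$ and $\theta^{-S}$ points per side. Its points, called *labels*, have norm at most $h$. For $a\in\Gamma_q^n$, put $v(a)=\frac1n\sum_ia_i$. Define the probability law $\Pi_q(a)\propto e^{-q\|v(a)\|^2}$, with one-agent marginal $\pi_q$, and put $\ell_q=\lfloor nqS/4\rfloor$.

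**Lemma 1.** *(a) $\Pi_q(\|v\|>2)\le2^{-q}$.*

*(b) Let $P(a)\propto\Pi_q(a)\prod_ig_i(a_i)$ be a probability law, with $g_i\ge0$. For every $w$ with $\|w\|\le2$,*

$$P\{a:\ \|v(a)-w\|\le\theta,\ P(a)\le2^{3\ell_q}\Pi_q(a)\}\le nS\,2^{-46q}.$$

**Proof.** See Appendix C.

Next we define the chain. Let $d=\lceil5\log(nm)\rceil$, and let $N\ge1$ satisfy $M:=m-N(d+1)\ge m/2$. Put $q_j=M$ for odd $j$ and $q_j=d$ for even $j$. For $1\le j\le2N$, the *cells* of stage $j$ are a fixed maximal $\theta$-separated subset of the ball $\{\|w\|\le2\}$ in $\mathbb R^{q_j}$. Inputs are drawn as follows.

1. Draw independent $a^j\sim\Pi_{q_j}$ for $1\le j\le2N+1$. Put $v_j=v(a^j)$. The *true cell* $w_j$ is the cell nearest to $v_j$.
2. Independently, give each cell of stage $j$ at most one *owner*. Each agent is the owner with probability $\sigma_j=2^{-40q_j}$.
3. Agent $i$ has a *background table* $X_{ij}$ indexed by the cells of stage $j$. On each cell it owns, independently, the entry is empty with probability $1/2$ and is otherwise drawn from $\pi_{q_{j+1}}$. All other entries are empty.
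4. Obtain $Y_{ij}$ from $X_{ij}$ by setting the entry at $w_j$ to $a_i^{j+1}$. Agent $i$ receives $(a_i^1,Y_{i1},\dots,Y_{i,2N})$.

Thus the labels at one true cell point, on average, to the next. The remaining entries are decoys. The draw is *valid* if, at every stage, $\|v_j\|\le2$, $w_j$ has no owner, and $w_j$ and the owned cells are pairwise more than $80\theta$ apart. In that case $\|v_j-w_j\|\le\theta$.

**Proposition 1** (no shortcuts). *The draw is valid with probability at least $0.99$. If $2\le j\le2N$ and a deterministic protocol uses at most $\ell_{q_1}+\dots+\ell_{q_{j-1}}$ bits, then any function of its transcript equals $w_j$ with probability at most $1/(100m)$.*

**Proof.** See Appendix D.

Write $x=(y,u_1,z_1,\dots,u_N,z_N)$, with $y\in\mathbb R^M$, $u_t\in\mathbb R^d$ and $z_t\in\mathbb R$. Fix an integer $T\ge2$ and put $\alpha_t=(1-1/T)^t$.

**Proposition 2** (hard costs). *There are an absolute constant $C_1$ and a rule by which each agent turns its own input into a function $f_i\in C^\infty(\mathbb R^m)$, such that every valid draw has these properties.*

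*(a) $f$ is $C_1$-smooth, each $f_i$ is $C_1h$-smooth, and $\|\nabla f_i(0)\|\le C_1h\sqrt T$.*

*(b) Assumption 3 holds with $\nu=1/(C_1T)$ and $\Delta=C_1T$.*

*(c) $f(x)-f^\star\ge\sum_t\alpha_t^2\,\mathbf 1\{\|u_t/\alpha_t-w_{2t}\|>10\theta\}$.*

**Proof.** See Appendix E.

**Theorem 2** (necessary data rate). *There are absolute constants $c,C>0$ such that the following holds. Let $H\ge\sqrt n$ and*

$$\min\{n,\kappa,\Delta/\varepsilon\}\ge C,\qquad m\ge C\kappa\log(\Delta/\varepsilon)\log(nm).\tag{2}$$

*Then every protocol that is $\varepsilon$-accurate under Assumptions 1–4 has cost at least*

$$c\,nm\kappa\Lambda\log(\Delta/\varepsilon).$$

**Proof.** See Appendix F.

**Corollary 1** (quantization levels). *Let (2) hold. If $H\ge\sqrt n$, every $\varepsilon$-accurate $\mathcal K$-level algorithm needs*

$$\Omega\Big(\frac{\Lambda}{\log(2\mathcal K+1)}\,\kappa\log\frac\Delta\varepsilon\Big)$$

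*rounds. On the complete graph, $O(\lceil\Lambda/\log(2\mathcal K+1)\rceil\,\kappa\log(\Delta/\varepsilon))$ rounds suffice for every $H\ge1$.*

**Proof.** See Appendix F.

**Remark 2.** Theorems 1 and 2 match on the complete graph for all $H\ge\sqrt n$. They match on every connected graph when $H\ge n^{1/2+\gamma}$ for a fixed $\gamma>0$. The hard instances have finite local smoothness, so they satisfy the assumptions of Xu et al. (2022). The constant $C$ is very large and has not been optimized.

**Remark 3.** Conditioning on owners comes from the analysis of set disjointness by Bar-Yossef et al. (2004). Bounding the density of a sum by the sharp Young inequality follows Bobkov and Chistyakov (2014). Chains of gated terms appear in Carmon et al. (2020), and geometrically decaying chains in Yue et al. (2023). Babichenko and Rubinstein (2020) hide a path in a potential function to bound communication in games.

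## 6 Conclusions

Linear convergence at a finite data rate needs smoothness only of the global cost. Under (2), dropping local smoothness costs $\Theta(\log n)$ bits per agent, coordinate and gradient step. Neither randomization nor local computation reduces this cost. The lower bound does not cover $H<\sqrt n$, small networks, or a fixed dimension with $\varepsilon\to0$.

## Appendix A. Useful Lemma

**Lemma 2** (sharp Young inequality; Beckner, 1975; Brascamp and Lieb, 1976). *Let $k\ge2$, $\beta=k/(k-1)$ and $F_1,\dots,F_k\in L^\beta(\mathbb R^q)$. Then*

$$\|F_1*\dots*F_k\|_\infty\le\Big(\frac{\beta^{k-1}}k\Big)^{q/2}\prod_i\|F_i\|_\beta\le\Big(\frac ek\Big)^{q/2}\prod_i\|F_i\|_\beta.$$

We also use three standard volume bounds:

- The unit ball of $\mathbb R^q$ has volume at most $(2\pi e/q)^{q/2}$.
- A ball of radius $R\sqrt q$ contains at most $(5(R+1))^q$ integer points.
- A ball of radius $R\theta$ contains at most $(1+2R)^q$ points that are $\theta$-separated.

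## Appendix B. Proof of Theorem 1

*Convergence.* Assume (1), and suppose $f(x(k))-f^\star\le\Delta\mu^{2k}=5s(k)^2/\nu$. If the algorithm moves, $f$ decreases by at least

$$\frac{s(k)}L\big(\|\hat g(k)\|-s(k)\big)-\frac{s(k)^2}{2L}\ge\frac{s(k)^2}{2L}=\frac{\Delta\mu^{2k}}{10\kappa}.$$

Otherwise $\|\nabla f(x(k))\|\le3s(k)$, and the P–Ł condition bounds the gap by $0.9\Delta\mu^{2k}$. In both cases the next gap is at most $\Delta\mu^{2k+2}$.

*Modular scheme.* The error in (1) is at most $s(k)/2$. Put $\hat g(-1)=0$. Smoothness of $f$ gives $\|\nabla f(0)\|\le\sqrt{2L\Delta}$ and

$$\|\hat g(k)-\hat g(k-1)\|\le R_ks(k),\qquad R_0=4\sqrt\kappa,\quad R_k=3\ \ (k\ge1).$$

So $\sum_iz_i(k)$ lies in a known ball of radius $R_kn\sqrt m$. Integer points of this ball have at most $D_k=\lceil(15R_kn)^m\rceil$ possible differences, all of norm at most $2R_kn\sqrt m$.

Take a prime $p_k\in(D_k,2D_k]$. A nonzero difference is nonzero modulo $p_k$, so a uniform $c_k\in\mathbb Z_{p_k}^m$ is orthogonal to it with probability $1/p_k$. Hence some fixed $c_k$ is orthogonal to none of them, and decoding is unique. Each agent sends $O(m\log(R_kn))$ bits at iteration $k$. This proves (a), and also (b) for $H\ge n$.

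*Predictive scheme.* Each local rounding error has norm at most $\sqrt n\,s(k)$. By Assumption 4, $z_i(k)$ lies in a known ball of radius $CR_k(1+H/\sqrt n)\sqrt m$. It therefore takes $O(m\log(R_k(2+H/\sqrt n)))$ bits.

Given the past, the coordinates of $\hat g(k)-\nabla f(x(k))$ are independent. By Hoeffding's lemma they are sub-Gaussian with variance proxy $s(k)^2/(4m)$. Hence

$$\mathbb E\exp\big(m\|\hat g(k)-\nabla f(x(k))\|^2/s(k)^2\big)\le2^{m/2},$$

and (1) fails with probability at most $e^{-m/2}$. A union bound over $k_\varepsilon$ iterations proves (b) for $H<n$. ∎

## Appendix C. Proof of Lemma 1

(a) Let $\mathbb E_0$ denote expectation under the uniform law on $\Gamma_q^n$. The grid is symmetric and $n$ is even, so the characteristic function $\psi$ of $v$ is nonnegative. Therefore

$$\lambda^{q/2}\,\mathbb E_0e^{-\lambda\|v\|^2}=(4\pi)^{-q/2}\int\psi(t)e^{-\|t\|^2/(4\lambda)}\,dt$$

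is nondecreasing in $\lambda$. With $Z=\mathbb E_0e^{-q\|v\|^2}$, this gives

$$\Pi_q(\|v\|>2)\le e^{-2q}\,\mathbb E_0e^{-q\|v\|^2/2}/Z\le(\sqrt2e^{-2})^q\le2^{-q}.$$

(b) *Step 1: choosing a scale and a block of agents.* Normalize each $g_i$ to a probability law. Then $P(a)\ge e^{-q\|v(a)\|^2}\prod_ig_i(a_i)$. By Jensen's inequality, $Z\ge e^{-qh^2/n}\ge2^{-\ell_q}$. So $P(a)\le2^{3\ell_q}\Pi_q(a)$ implies

$$\prod_ig_i(a_i)\le2^{4\ell_q}|\Gamma_q|^{-n}\le(2\theta)^{nqS}.$$

Split $\Gamma_q$ into nested cubes. For $0\le s\le S$, a level-$s$ cube has $\theta^{-s}$ points per side and diameter below $r_s=\sqrt n\,\theta^{-s}$. For $s\ge1$, let $c_{is}$ be the $g_i$-mass of the level-$(s-1)$ cube containing $a_i$, divided by that of the level-$s$ cube containing $a_i$. Then $\prod_sc_{is}=g_i(a_i)$.

For each $s\ge1$, fix a partition of the agents into blocks whose sizes $k$ satisfy $n^2\le kr_s^2\le4n^2$. This is possible because $2\le n^2/r_s^2\le n$. The sizes of all blocks at all levels sum to $nS$. Hence some block $I$, of size $k$ at level $s$, satisfies

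$$\prod_{i\in I}c_{is}\le(2\theta)^{qk}.\tag{C.1}$$

There are at most $nS$ pairs $(s,I)$. Fix one. It suffices to bound by $2^{-46q}$ the probability that (C.1) and $\|v-w\|\le\theta$ both hold.

*Step 2: comparison with a product law.* Condition on the labels outside $I$ and on the level-$s$ cubes of the labels in $I$. Call the resulting law $P'$. For $z\in\mathbb R^q$, let $P_z$ be the law on these cubes proportional to $e^{-2q\langle z,v\rangle}\prod_{i\in I}g_i(a_i)$. It is a product law.

Choose $z$ to minimize the coercive function

$$q\|z\|^2+\ln\sum_{(a_i)_{i\in I}}e^{-2q\langle z,v\rangle}\prod_{i\in I}g_i(a_i),$$

where the sum runs over these cubes. Stationarity gives $\mathbb E_zv=z$, so $\mathbb E_z\|v-z\|^2\le kr_s^2/n^2\le4$. Since $P'\propto e^{-q\|v-z\|^2}P_z$, Jensen's inequality yields

$$P'\le e^{4q}e^{-q\|v-z\|^2}P_z.\tag{C.2}$$

If $\|z\|>10$, then $\|v-w\|\le\theta$ forces $\|v-z\|\ge7$, and (C.2) gives the bound $e^{-45q}$.

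Now let $\|z\|\le10$. Let $\tilde c_i$ be the $P_z$-mass of the level-$(s-1)$ cube containing $a_i$. For large $n$, we have $\tilde c_i\le e^{20qr_s/n}c_{is}\le2^qc_{is}$. Thus (C.1) implies

$$\prod_{i\in I}\tilde c_i^{\,1/k}\le(4\theta)^q=2^{-58q}.\tag{C.3}$$

*Step 3: anti-concentration.* Let $U_i$, $i\in I$, be independent and uniform on the centered solid cube of side $r_{s-1}/\sqrt q$. Let $V$ be its volume and $u$ the density of $U_i$. Define

$$F_i(y)=\mathbb E_z\big[\tilde c_i^{\,-1/k}u(y-a_i)\big].$$

With $\beta=k/(k-1)$, a level-$(s-1)$ cube of mass $p$ contributes to $F_i$ a function with integral $p^{1/\beta}$ and supremum at most $p^{1/\beta}/V$. The $\beta$-th power of this function has integral at most $pV^{1-\beta}$. At almost every point, at most $2^q$ contributions are nonzero. Hence $\|F_i\|_\beta\le(2^q/V)^{1/k}$.

The event $\|v-w\|\le\theta$ puts $\sum_Ia_i$ in a fixed ball of radius $n\theta\le\sqrt k\,r_{s-1}$. Independently, $\|\sum_IU_i\|\le\sqrt k\,r_{s-1}$ with probability at least $1/2$, by Markov's inequality. Let $\mathcal B$ be the concentric ball of radius $2\sqrt k\,r_{s-1}$. By Lemma 2,

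$$\mathbb E_z\Big[\prod_I\tilde c_i^{\,-1/k};\ \|v-w\|\le\theta\Big]\le2\int_{\mathcal B}\mathop{*}_{i\in I}F_i\le2\operatorname{vol}(\mathcal B)\Big(\frac ek\Big)^{q/2}\frac{2^q}V\le2(4e\sqrt{2\pi})^q\le2^{6q}.$$

With (C.2) and (C.3), the required probability is at most $e^{4q}2^{-58q}2^{6q}\le2^{-46q}$. ∎

## Appendix D. Proof of Proposition 1

Note that $q_j\ge d$, $2^d\ge(nm)^5$, $2N\le m$ and $S\le n$.

*Validity.* A stage of dimension $q$ has at most $2^{63q}$ cells. At most $2^{8q}$ lie within $80\theta$ of any given cell. By Lemma 1(a) and a union bound, the stage fails with probability at most $2^{-q}+n^22^{-9q}+n2^{-32q}\le3\cdot2^{-d}$. Summing over the stages proves the first claim.

*Hybrid inputs.* In *world $j$*, the agents receive $a_i^1$, the tables $Y_{il}$ for $l\le j$, and the tables $X_{il}$ for $l>j$. The actual input is world $2N$. Of the label tuples, world $j$ uses only $a^1,\dots,a^{j+1}$.

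Pad the protocol to $\sum_{l\le2N}\ell_{q_l}\le n^2m^2$ bits. Let $\tau_j$ be its first $\sum_{l\le j}\ell_{q_l}$ bits. Let $U_j$ consist of all label tuples, all owners, and the background tables of the stages after $j$. Let $\epsilon_j$ be the TV distance between the laws of $(\tau_j,U_j)$ in worlds $j-1$ and $j$, and put $\epsilon_0=0$. We prove that

$$\epsilon_j\le\epsilon_{j-1}+3n2^{-d},\qquad1\le j\le2N.\tag{D.1}$$

Fix $j$. Write $q=q_j$, $\delta=2^{-q}$, $\tau=\tau_j$ and $\pi=\pi_{q_{j+1}}$, and split $U_j=(V,a^j)$. Probabilities refer to world $j-1$ unless stated otherwise.

*Step 1: sensitive cells.* A transcript occurs exactly when each agent's input is consistent with it. Given $U_j$, the inputs are independent. Hence $\Pr(\tau\mid U_j)=\prod_ip_i$, where $p_i$ is the conditional probability that agent $i$'s input is consistent with $\tau$.

For an unowned cell $w$ of stage $j$, let $p_i(w,b)$ be the same probability after setting $X_{ij}(w)=b$. Define

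$$\Phi_i=\big\{w\text{ unowned}:\ \mathbb E_{b\sim\pi}\big(1-p_i(w,b)/p_i\big)_+>\delta\big\}.$$

These quantities are determined by $(\tau,V,a_i^j)$ and do not depend on $a^{j+1}$.

If $w_j$ is unowned, the likelihood ratio of world $j$ to world $j-1$ is $\prod_ip_i(w_j,a_i^{j+1})/p_i$. In world $j-1$, the tuple $a^{j+1}$ is independent of everything else and has marginals $\pi$. Using $(1-\prod_ix_i)_+\le\sum_i(1-x_i)_+$ for $x_i\ge0$, we obtain

$$\epsilon_j\le n\sigma_j+n\delta+\Pr\Big(w_j\in\bigcup_i\Phi_i\Big).\tag{D.2}$$

*Step 2: few cells are sensitive.* Fix all of $U_j$ except the assignment $O$ of owners at stage $j$. Call an owned cell *revealed* if the law of its entry given $(O,\tau)$ is at TV distance at least $\delta/8$ from its law given $O$.

The entries are independent given $O$, so their mutual informations with $\tau$ sum to at most $n^2m^2$. By Pinsker's inequality, the expected number of revealed cells is at most $32n^2m^2/\delta^2$.

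Suppose $w\in\Phi_i$ for $(O,\tau)$. Let $O'$ be $O$ with $w$ given to agent $i$. Under $O'$, the factor $p_i$ becomes

$$\bar p=\tfrac12\big(p_i+\mathbb E_bp_i(w,b)\big)\ge p_i/2.$$

Therefore $\Pr(O',\tau)\ge\frac12\sigma_j\Pr(O,\tau)$. Put $\varrho=p_i/\bar p$ and $\varrho_b=p_i(w,b)/\bar p$. The TV distance for the entry at $w$ equals

$$\tfrac14\big(|\varrho-1|+\mathbb E_b|\varrho_b-1|\big).$$

If $\varrho<1/2$, this is at least $1/8$. Otherwise it is at least $\frac14\mathbb E_b|\varrho-\varrho_b|\ge\varrho\delta/4\ge\delta/8$. So $w$ is revealed for $(O',\tau)$. The map $(O,\tau,i,w)\mapsto(O',\tau,w)$ is injective, and therefore

$$\mathbb E\sum_i|\Phi_i|\le\frac{64n^2m^2}{\sigma_j\delta^2}=64n^2m^22^{42q}.\tag{D.3}$$

*Step 3: the true cell is rarely sensitive.* The law of $(\tau_{j-1},V,a^j)$ is within TV distance $\epsilon_{j-1}$ of a product law $Q(\tau_{j-1},V)\Pi_q(a^j)$. For $j\ge2$, take its law in world $j-2$. For $j=1$, the transcript $\tau_0$ is empty.

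Below, $\Pr(\cdot)$ applied to a random variable denotes the mass of its observed value. Put $Z_i=(\tau,V,a_i^j)$, and define the events

$$\mathcal E_0=\{\Pr(\tau_{j-1},V,a^j)>\delta^{-1}Q(\tau_{j-1},V)\Pi_q(a^j)\},$$

$$\mathcal E_i=\{\Pr(Z_i)<\delta\,2^{-\ell_q}|\Gamma_q|^{-1}Q(\tau_{j-1},V)\},\qquad1\le i\le n.$$

The product law gives $\mathcal E_0$ mass at most $\delta$, so $\Pr(\mathcal E_0)\le\delta+\epsilon_{j-1}$. Each value of $(\tau_{j-1},V)$ extends to at most $2^{\ell_q}|\Gamma_q|$ values of $Z_i$, so $\Pr(\mathcal E_i)\le\delta$. Outside $\mathcal E_0\cup\mathcal E_i$, for large $n$,

$$\Pr(a^j\mid Z_i)\le\delta^{-2}2^{\ell_q}|\Gamma_q|\,\Pi_q(a^j)\le2^{3\ell_q}\Pi_q(a^j).$$

The law of $a^j$ given $Z_i$ is proportional to $\Pi_q\prod_lp_l$ times an indicator that fixes $a_i^j$. It thus has the form required in Lemma 1(b). Moreover, $Z_i$ determines $\Phi_i$, and $\|v_j\|\le2$ implies $\|v_j-w_j\|\le\theta$. Apply Lemma 1(b) to each cell of $\Phi_i$, and then use Lemma 1(a) and (D.3):

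$$\Pr\Big(w_j\in\bigcup_i\Phi_i\Big)\le\epsilon_{j-1}+(n+2)\delta+64n^3m^2S\,2^{-4q}\le\epsilon_{j-1}+(n+3)\delta.$$

Together with (D.2), this proves (D.1).

*Conclusion.* Let $j$ be as in the proposition. For $l\ge j-1$, the pair $(\tau_l,U_l)$ determines both the guess and $w_j$. Passing from world $2N$ to world $j-2$ therefore changes the success probability by at most $\sum_l\epsilon_l\le3nm^22^{-d}$.

In world $j-2$, the guess is independent of $w_j$. By Lemma 1 with $g_i\equiv1$, it succeeds with probability at most $2\cdot2^{-d}$. The total is below $1/(100m)$. ∎

## Appendix E. Proof of Proposition 2

The large block $y$ is reused at every step. Once $u_{t-1}$ reaches its true cell, $y$ is pulled to the next true cell, which in turn guides $u_t$. The scalar $z_t$ records whether $u_t$ has arrived.

*Building blocks.* Fix a smooth nonincreasing $\chi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put $r=10\theta$ and, in any dimension,

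$$b(\xi)=\chi\Big(\frac{\|\xi\|}r\Big),\qquad W(\xi)=\int_{\|\xi\|}^\infty s\,\chi\Big(\frac s{2r}\Big)ds,\qquad\varphi_a(\xi)=\chi\Big(\frac{\|\xi\|}\rho\Big)\langle a,\xi\rangle.$$

Choose the absolute constant $\rho\ge4$ so large that $\|\nabla^2\varphi_a\|\le\|a\|/8$ in every dimension. Note that $|\varphi_a|\le2\rho\|a\|$. We write $\varphi_1$ for the scalar case $a=1$.

The function $W$ equals $W(0)-\|\xi\|^2/2$ for $\|\xi\|\le2r$ and vanishes for $\|\xi\|\ge4r$. Both $b$ and $W$ have dimension-free bounds on their values and first two derivatives.

*The costs.* Let $\sum_{(w,a)\in Y_{ij}}$ run over the nonempty entries, with cell $w$ and label $a$. For constants $\lambda_1,\lambda_2$ chosen below, define

$$A_{it}(\xi,\zeta)=\frac{\|\xi\|^2}2+\frac{\lambda_1\zeta^2}2-\sum_{(w,a)\in Y_{i,2t}}\big[\lambda_1\varphi_1(\zeta)b(\xi-w)+\lambda_2W(\xi-w)\big],$$

$$G_{it}(\xi',\eta,\xi)=12\rho-\sum_{(w,a)\in Y_{i,2t-2}}b(\xi'-w)\varphi_a(\eta)-\sum_{(w,a)\in Y_{i,2t-1}}b(\eta-w)\big(4\rho+\varphi_a(\xi)\big).$$

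For $t=1$, the first sum in $G_{it}$ is replaced by $\varphi_{a_i^1}(\eta)$. Put

$$\xi_t=\frac{u_t}{\alpha_t},\qquad\zeta_t=\frac{z_t}{\alpha_t},\qquad e_t=\chi(3\zeta_t),\qquad\omega_t=e_t\prod_{s<t}(1-e_s),$$

so that $\omega_t\ge0$ and $\sum_t\omega_t\le1$. Finally, set

$$f_i(x)=\frac{\|y\|^2}2+\sum_t\alpha_t^2A_{it}(\xi_t,\zeta_t)+R_i(x),\qquad R_i=\sum_t\omega_t\alpha_t^2G_{it}\Big(\xi_{t-1},\frac y{\alpha_t},\xi_t\Big).$$

Write $A_t,G_t,R$ for the averages over the agents.

On a valid draw, terms belonging to distinct cells of one stage have disjoint supports. Averaging keeps the true term, with its label replaced by the mean label. It divides every decoy term by $n$. The decoy parts of $A_t$ and $G_t$, and their first two derivatives, are therefore $O(h/n)=O(n^{-1/3})$. After fixing $\lambda_1$ and $\lambda_2$, we take $n$ so large that these are at most $\theta$. In particular, $0\le G_t\le24\rho$.

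*Step 1: smoothness.* Suppose functions $g_t(y,u)$ satisfy $|g_t|\le B\alpha_t^2$, $\|\nabla g_t\|\le B\alpha_t$ and $\|\nabla^2g_t\|\le B$. We claim that $\tilde R=\sum_t\omega_tg_t$ is $CB$-smooth.

Let $e_t'$ be the derivative of $e_t$ in $\zeta_t$. A nonnegative function with bounded second derivative satisfies $(e_t')^2\le Ce_t$. Also,

$$\partial_{z_t}\tilde R=\frac{e_t'}{\alpha_t}\prod_{s<t}(1-e_s)\,D_t,\qquad D_t=g_t-\sum_{l>t}e_l\prod_{t<s<l}(1-e_s)\,g_l.$$

Here $D_t$ does not depend on $z_1,\dots,z_t$. It satisfies $|D_t|\le2B\alpha_t^2$ and $\|\nabla_{(y,u)}D_t\|\le2B\alpha_t$. The Hessian of $\tilde R$ has four parts.

- The $(y,u)$ block has norm at most $B$.
- The diagonal entries of the $z$ block are at most $CB$ in absolute value.
- The mixed block has squared Frobenius norm at most $CB^2\sum_t\omega_t\le CB^2$.
- The off-diagonal part of the $z$ block has squared Frobenius norm at most $CB^2\sum_{s<t}e_se_t\prod_{l<t,\,l\ne s}(1-e_l)$.

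The last sum is at most $1$. Its terms are the probabilities that independent trials with success probabilities $e_l$ have their first two successes at $s$ and $t$. This proves the claim.

The claim applies to $R$ with $B=C$, and to $R_i$ with $B=Ch$. The terms $A_{it}$ act on separate blocks and have bounded Hessians. The gradient of $f_i$ at $0$ has norm at most $Ch\alpha_t$ in block $t$ and at most $Ch$ in $y$. Since $\sum_{s\ge t}\alpha_s^2\le T\alpha_t^2$, part (a) follows.

Only $g_t$ and $g_{t+1}$ depend on $u_t$. So there is an absolute constant $B_0$, independent of $\lambda_1$ and $\lambda_2$, with

$$\|\nabla_{(u_t,z_t)}R\|\le B_0\alpha_t.\tag{E.1}$$

Set $\lambda_1=8(B_0+1)$, and then take $\lambda_2$ sufficiently large.

*Step 2: one block.* Put $\gamma_t=\|\nabla_{(u_t,z_t)}f\|/\alpha_t$ and $w=w_{2t}$. Suppose $\gamma_t\le\theta$. By (E.1), $\|\nabla A_t\|\le B_0+\theta$. There are three cases.

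- If $r<\|\xi_t-w\|<2r$, then $\|\nabla_\xi A_t\|\ge\lambda_2r-3-C\lambda_1$. This is impossible for large $\lambda_2$.
- If $\|\xi_t-w\|\le r$, then $|\partial_\zeta A_t|=\lambda_1|\zeta_t-\varphi_1'(\zeta_t)|\ge\frac34\lambda_1|\zeta_t-1|$. So $\zeta_t\ge5/6$ and $e_t=e_t'=0$. Call $t$ *finished*.
- If $\|\xi_t-w\|\ge2r$, then $|\partial_\zeta A_t-\lambda_1\zeta_t|\le\theta$. So $|\zeta_t|\le1/8$ and $e_t=1$. Call $t$ *waiting*.

For $\|\xi-w\|\le r$, the function $A_t$ and its gradient agree with those of the 1-strongly convex function

$$\hat A_t=\frac{\|\xi\|^2}2+\lambda_1\Big(\frac{\zeta^2}2-\varphi_1(\zeta)\Big)+\lambda_2\Big(\frac{\|\xi-w\|^2}2-W(0)\Big).$$

Put $E_t=A_t(\xi_t,\zeta_t)-\min\hat A_t$. We have $\min\hat A_t\le\hat A_t(w,0)\le2-\lambda_2W(0)$. For $\|\xi-w\|>r$, we have $A_t\ge-2\rho\lambda_1-\lambda_2(W(0)-r^2/2)$. Hence, for large $\lambda_2$,

$$E_t\ge\mathbf 1\{\|\xi_t-w_{2t}\|>r\}.\tag{E.2}$$

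Next, $A_t$ differs from $\|\xi\|^2/2+\lambda_1\zeta^2/2$ by a function with bounded value and gradient. With (E.1), this gives $E_t\le C(1+\gamma_t^2)$ at every point.

If $t$ is finished, then $\nabla_{(u_t,z_t)}R=0$, because $e_t=e_t'=0$ and $\nabla b(\xi_t-w)=0$. Strong convexity then gives $E_t\le\gamma_t^2/2$.

*Step 3: the first unfinished block.* Let $t$ be the first index that is not finished. We claim that

$$\|\nabla f(x)\|\ge\theta\alpha_t.\tag{E.3}$$

This is clear if $\gamma_t>\theta$. Otherwise $t$ is waiting, so $\omega_t=1$ and all other weights vanish.

For $\|v\|\le2$, the map $\eta\mapsto\eta-\nabla\varphi_v(\eta)$ is $\frac34$-strongly monotone. At any cell $w$ it equals $w-v$. Put $\eta=y/\alpha_t$. Since $t-1$ is finished or $t=1$, we have, up to a decoy error of norm at most $\theta$,

$$\nabla_yf/\alpha_t=\eta-\nabla\varphi_{v_{2t-1}}(\eta)-\big(4\rho+\varphi_{v_{2t}}(\xi_t)\big)\nabla b(\eta-w_{2t-1}).$$

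The last term, with its sign, is a nonnegative multiple of $\eta-w_{2t-1}$. If $\|\eta-w_{2t-1}\|>r$, the component of $\nabla_yf/\alpha_t$ in that direction is at least $\frac34r-2\theta>\theta$. This gives (E.3).

If instead $\|\eta-w_{2t-1}\|\le r$, then, again up to an error of norm at most $\theta$,

$$\nabla_{u_t}f/\alpha_t=\xi_t-\nabla\varphi_{v_{2t}}(\xi_t)-\lambda_2\nabla W(\xi_t-w_{2t}).$$

Its component along $\xi_t-w_{2t}$ is at least $\frac32r-2\theta>\theta$. This contradicts $\gamma_t\le\theta$, so (E.3) holds.

*Step 4: the P–Ł condition.* Put $f_0=\sum_s\alpha_s^2\min\hat A_s$. Then

$$f-f_0=\frac{\|y\|^2}2+\sum_s\alpha_s^2E_s+R,\tag{E.4}$$

and all three terms are nonnegative.

With $t$ as in Step 3, we have $\omega_s=0$ for $s<t$. So $R\le C\alpha_t^2$ and $\|y\|\le\|\nabla_yf\|+C\alpha_t$. Step 2 and (E.3) give

$$f-f_0\le C\|\nabla f\|^2+C\sum_{s\ge t}\alpha_s^2\le CT\|\nabla f\|^2.$$

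If every index is finished, then $R=0$ and $y=\nabla_yf$, and the same final bound holds.

The function $f$ is coercive, so it has a minimizer. Its gradient vanishes there, which shows that $f^\star=f_0$. Evaluating (E.4) at $0$ gives $f(0)-f^\star\le CT$. This proves (b). Part (c) follows from (E.2) and (E.4). ∎

## Appendix F. Proofs of Theorem 2 and Corollary 1

If $n$ is odd, give agent $n$ the zero cost, run the construction for $n-1$ agents, and multiply their costs by $n/(n-1)$. This affects only constants, so assume that $n$ is even.

*Parameters.* Take

$$S=\max\Big\{1,\Big\lfloor\frac1{60}\log\frac{\min\{H,n^{2/3}\}}{\sqrt n}\Big\rfloor\Big\}.$$

For large $n$ and $H\ge\sqrt n$, this gives $h\le n^{2/3}$, $h\le H/\theta$ and $S\ge c\Lambda$. Put $C_2=C_1/\theta$ and

$$T=\Big\lfloor\frac\kappa{C_2^2}\Big\rfloor,\qquad N=\Big\lfloor\frac T4\ln\frac\Delta{2C_2\varepsilon}\Big\rfloor.$$

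Condition (2) ensures $T\ge2$, $N\ge4T$, $N\ge c\kappa\log(\Delta/\varepsilon)$ and $M\ge m/2$. Give agent $i$ the cost

$$\frac\Delta{C_2T}\,f_i\Big(\sqrt{\frac{LT}\Delta}\;x\Big).$$

By Proposition 2(a,b), Assumptions 2–4 hold on every valid draw.

*An accurate output identifies a late cell.* Express the output in the unscaled coordinates. Suppose that $\|u_t/\alpha_t-w_{2t}\|>10\theta$ for all of the last $T$ indices $t$. By Proposition 2(c), the scaled gap is at least

$$\frac\Delta{C_2T}\,T\alpha_N^2\ge\frac\Delta{C_2}e^{-4N/T}\ge2\varepsilon.$$

For each of these indices, let agent 1 announce the nonempty cell of $Y_{1,2t}$ nearest to $u_t/\alpha_t$. This adds at most $63dT\le\ell_M$ bits. If the draw is valid and the output has gap at most $\varepsilon$, at least one announced cell is true.

*Contradiction.* Suppose an $\varepsilon$-accurate protocol has cost at most $(N-T-1)\ell_M$. Extend it arbitrarily to invalid draws, within the same cost, and append the announcements. Some fixed choice of the coins then gives a deterministic protocol that announces a true cell with probability at least $0.99\cdot\frac23$.

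This protocol uses at most $(N-T)\ell_M$ bits. For $t>N-T$, this is at most $\ell_{q_1}+\dots+\ell_{q_{2t-1}}$. By Proposition 1, the probability of announcing any true cell is at most $T/(100m)\le0.01$, a contradiction. Hence the cost exceeds

$$(N-T-1)\ell_M\ge\frac N2\Big\lfloor\frac{nMS}4\Big\rfloor\ge c\,nm\kappa\Lambda\log\frac\Delta\varepsilon.$$

This proves Theorem 2.

For Corollary 1, one round of a $\mathcal K$-level algorithm costs $O(nm\log(2\mathcal K+1))$ bits, so Theorem 2 gives the lower bound. For the upper bound, use the scheme of Theorem 1(b). On the complete graph, all agents broadcast their residues or indices simultaneously. By Appendix B, each iteration takes $O(\lceil\Lambda/\log(2\mathcal K+1)\rceil)$ rounds, and the first takes $O(\log(2\kappa))$ more. ∎
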